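# SFBD Flow Can Branch: A Sharp Uniqueness Threshold for Continuous-Time Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic forward–backward deconvolution (SFBD) trains a diffusion model by repeatedly denoising noisy samples and refitting. Lu, Lo and Yu (2026) damp this update with a step size $\gamma$, prove convergence whenever the initial KL divergence is finite, and define SFBD flow as the limit $\gamma\to0$. We determine which moment conditions make this flow unique, assuming exact scores and an exact noisy density, as they do. Let $\rho$ be the density of the data with respect to the initial model. For a continuous, increasing, unbounded $\theta$ and dimension at least two, the condition $\mathbb E_{\rm data}\,e^{\theta(\rho)}<\infty$ guarantees uniqueness if and only if $\int_1^\infty\theta(r)r^{-2}dr=\infty$. In particular, neither finite KL divergence nor a finite Rényi divergence of finite order suffices. For each such order, we construct planar distributions with unbounded support for which the small-step limit does not exist. Two sequences of step sizes lead to two flows whose total variation distance is nearly the largest possible throughout a prescribed bounded time interval. For finite supports the flow is unique, but these divergences give no uniform control of the discretization error.

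## 1 INTRODUCTION

Diffusion models (Ho et al., 2020; Song et al., 2021) can reproduce individual training images (Carlini et al., 2023). One response is to show the model only noisy copies of the sensitive data (Daras et al., 2024). Learning then becomes a deconvolution problem. SFBD (Lu et al., 2025) approaches it by starting from a pretrained model, denoising the data, refitting, and repeating.

Lu, Lo and Yu (2026), following an idea of De Bortoli et al. (2024), refresh only a fraction $\gamma$ of the denoised samples in each round. Their convergence rate for this method, $\gamma$-SFBD, needs only a finite KL divergence between the data and the initial model. They then let $\gamma\to0$ and appeal to Euler approximation to obtain a continuous trajectory, *SFBD flow*. Their online algorithm is motivated by the idea that all small step sizes follow this one trajectory.

In this paper, we determine how far that passage to the limit can be justified. Subsequential limits always exist. An integral test on the initial likelihood ratio guarantees that they coincide (Sec 3). Finite KL divergence does not: in a planar example with unbounded support, $\gamma$-SFBD learns the even-numbered modes along one sequence $\gamma\to0$ and the odd-numbered modes along another, over a prescribed time interval (Sec 4). A second example shows that the integral test is exact in every dimension $d\ge2$ (Sec 5).

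The flow is also the Fisher–Rao gradient flow of the mixture likelihood. Its well-posedness is known for finitely many observations and a finitely or compactly supported model (Yan et al., 2024; Gupta and Mukherjee, 2026, Lemma 2.1); see also Fan et al. (2023), and Oechssler and Riedel (2001) for replicator equations. In these settings a Lipschitz argument applies. To our knowledge, neither non-uniqueness nor a sharp criterion was known for this flow.

Two ideas below are borrowed. Our uniqueness proof combines the lemma of Osgood (1898) with a truncation in the spirit of Yudovich (1995). Our examples use a chain in which each component suppresses its predecessor, so that either the even or the odd components survive. Norris (1999) used this pattern for Smoluchowski's equation, with a specially designed interaction kernel. Here the kernel is the Gaussian posterior, and the work lies in realizing the pattern, making the step size select the parity, and reaching the exact threshold.

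## 2 PRELIMINARIES

This section fixes notation and recalls the algorithm.

**Deconvolution Problem.** After rescaling, the noise is $\mathcal N(0,I)$ on $\mathbb R^d$. Let $\varphi_x$ be the density of $\mathcal N(x,I)$. For a finite nonzero positive measure $v$, put $q_v=\int\varphi_x\,v(dx)$. The noisy data density is $q^*=q_{p_{\rm data}}$. Denoising $q^*$ with the exact backward SDE of $v$ is posterior sampling, and it produces the distribution
$$m(v)(dx)=R_v(x)\,v(dx),\qquad R_v(x)=\int\varphi_x(y)\frac{q^*(y)}{q_v(y)}\,dy. \tag{1}$$
This is the update of Richardson (1972) and Lucy (1974). We write $\|\mu\|$ for the total mass of $|\mu|$, and $\mathrm{TV}(p,p')=\frac12\|p-p'\|$.

**$\gamma$-SFBD.** Let the initial model $p^0$ be any probability measure. The iterates are
$$p^{k+1,\gamma}=(1-\gamma)p^{k,\gamma}+\gamma\,m(p^{k,\gamma}),\qquad p^{0,\gamma}=p^0. \tag{2}$$
If $M=D_{\rm KL}(p_{\rm data}\|p^0)$ is finite, telescoping Proposition 1 of Lu, Lo and Yu (2026) gives
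$$\gamma\sum_{k\ge0}D_{\rm KL}(q^*\|q_{p^{k,\gamma}})\le M. \tag{3}$$
When $p_{\rm data}\ll p^0$, we write $\rho=dp_{\rm data}/dp^0$. The Rényi divergence of order $\alpha>1$ is $D_\alpha=\frac1{\alpha-1}\log\mathbb E_{p_{\rm data}}\rho^{\alpha-1}$, and $M\le D_\alpha$.

**SFBD Flow.** An *SFBD flow* from $p^0$ is a weakly continuous curve of probability measures satisfying
$$p^\kappa=p^0+\int_0^\kappa\big(m(p^s)-p^s\big)\,ds,\qquad \kappa\ge0. \tag{4}$$
We say that $\gamma$-SFBD converges to this flow if $p^{\lfloor\kappa/\gamma\rfloor,\gamma}\to p^\kappa$ for every $\kappa$. Every flow satisfies $p^\kappa\ge e^{-\kappa}p^0$. Hence any two flows from $p^0$ obey
$$\mathrm{TV}(p^\kappa,\tilde p^\kappa)\le1-e^{-\kappa}. \tag{5}$$

## 3 WHEN SFBD FLOW IS UNIQUE

We first record what holds in general. The proofs of all results are in the appendix.

**Proposition 1.** *For any $p_{\rm data}$ and $p^0$, every sequence $\gamma_j\to0$ has a subsequence along which $\gamma$-SFBD converges weakly to an SFBD flow. If $M<\infty$, every such limit satisfies $\int_0^\infty D_{\rm KL}(q^*\|q_{p^\kappa})\,d\kappa\le M$.*

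Lu, Lo and Yu derive their characteristic-function bound for the flow from this integral estimate. That bound therefore holds for each subsequential limit.

**An Integral Test.** Call $\theta:[0,\infty)\to[0,\infty)$ a *gauge* if it is continuous, strictly increasing and unbounded, with $\theta(0)=0$. Consider the assumption
$$p_{\rm data}\ll p^0,\qquad \mathbb E_{p_{\rm data}}\,e^{\theta(\rho)}<\infty. \tag{6}$$

**Proposition 2.** *Suppose that (6) holds for a gauge with*
$$\int_1^\infty\frac{\theta(r)}{r^2}\,dr=\infty. \tag{7}$$
*Then the SFBD flow from $p^0$ is unique, and $\gamma$-SFBD converges to it in total variation as $\gamma\to0$. The same conclusions hold if $p_{\rm data}$ and $p^0$ have compact supports.*

An exponential moment of $\rho$ suffices, and so does $\theta(r)\sim r/\log r$. These conditions are much stronger than $M<\infty$, which concerns only $\log\rho$. The next two sections show that this gap cannot be closed.

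## 4 $\gamma$-SFBD WITHOUT A LIMIT

In this section, we show that two small-step limits can nearly attain the bound (5).

**Proposition 3.** *Let $\alpha\in(1,\infty)$, $\varepsilon\in(0,1)$ and $0<\mathcal K<\infty$. There are countably supported $p_{\rm data}$ and $p^0$ on $\mathbb R^2$, with $D_\alpha<\infty$, for which the following holds. Along two sequences of step sizes tending to zero, $\gamma$-SFBD converges in total variation to flows $p^\kappa$ and $\tilde p^\kappa$ with*
$$\mathrm{TV}(p^\kappa,\tilde p^\kappa)\ge1-e^{-\kappa}-\varepsilon\qquad\text{for all }\kappa\in[0,\mathcal K].$$

**The Mechanism.** The data consist of modes $x_0,x_1,\dots$ in a row. Below each mode is a decoy $z_n$, and the initial model puts almost all its mass on the decoys. The weight of $x_n$ grows exponentially. Without interference, it becomes significant at a time proportional to $2^{-n}$.

The growth of $x_n$ is driven by rare observations far above it. Once $x_{n+1}$ has significant weight, it explains those observations, and $x_n$ nearly stops growing. The mode $x_{n+2}$ is too far away to have this effect. Thus $x_n$ is learned on time exactly when $x_{n+1}$ is not.

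This rule has two consistent outcomes. A positive step size selects one of them, because a discrete step cannot reproduce very fast exponential growth. We arrange for the selected outcome to alternate as $\gamma$ decreases.

**Finitely Many Atoms.** For a finitely supported pair, Proposition 2 gives a unique flow. Truncating the example shows that convergence to it is not uniform.

**Corollary 1.** *Fix $\alpha\in(1,\infty)$, $\kappa>0$ and $\varepsilon\in(0,1)$. There is $C<\infty$ with the following property. For every $\bar\gamma>0$, there are finitely supported $p_{\rm data},p^0$ on $\mathbb R^2$ with $D_\alpha\le C$, and step sizes $\gamma,\gamma'<\bar\gamma$, such that*
$$\mathrm{TV}\big(p^{\lfloor\kappa/\gamma\rfloor,\gamma},\,p^{\lfloor\kappa/\gamma'\rfloor,\gamma'}\big)\ge1-e^{-\kappa}-\varepsilon.$$

So no discretization bound that vanishes with $\gamma$ can depend only on $\gamma$, $\kappa$, $d$ and an upper bound on $M$ or $D_\alpha$.

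## 5 SHARPNESS OF THE INTEGRAL TEST

Proposition 3 leaves room between polynomial and exponential moments of $\rho$. We now show that (7) is the exact boundary.

**Proposition 4.** *Let $\theta$ be a gauge with $\int_1^\infty\theta(r)r^{-2}dr<\infty$. There are countably supported $p_{\rm data}$ and $p^0$ on $\mathbb R^2$ that satisfy (6) and admit two distinct SFBD flows.*

Planar examples embed in higher dimensions, since the additional noise coordinates cancel from the posterior. Hence, *for every $d\ge2$, assumption (6) guarantees uniqueness if and only if (7) holds.* For instance, $\theta(r)\sim r/\log r$ is enough, while $\theta(r)\sim r/\log^2r$ is not.

**A More Efficient Chain.** The proof of Proposition 2 shows that, where $\rho\le L$, a discrepancy grows at exponential rate at most $2L$. A matching example must achieve a fixed fraction of this rate. We build a nearly stationary background whose likelihood ratio at site $n$ is $\rho_n$. Each link of the chain raises the log-mass of the discrepancy by order $\sqrt n$, in time of order $\sqrt n/\rho_n$. These times can be made summable under (6) whenever (7) fails.

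## 6 DISCUSSION

Finite KL divergence controls the long-time error of $\gamma$-SFBD, but it does not determine a small-step trajectory. For $d\ge2$, the integral test (7) identifies exactly which conditions of the form (6) make the flow unique.

The results concern the idealized dynamics, and we make no claim about trained networks. Both examples have unbounded support, which Proposition 2 shows is necessary. The divergence in Proposition 3 is finite but large. Proposition 4 asserts non-uniqueness only, with no macroscopic separation. We do not know whether the flow can branch in dimension one.

## A THEORETICAL RESULTS

### A.1 A Change of Time, and Proof of Proposition 1

The map $m$ is unchanged when its argument is multiplied by a positive constant. For a flow, set $t=e^\kappa-1$ and $v_t=(1+t)p^\kappa$. For (2) with $\gamma<1$, set $v_t=(1+t)p^{k,\gamma}$ at the *grid time* $t=(1-\gamma)^{-k}-1$, and interpolate linearly. In both cases,
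$$v_t=p^0+\int_0^t m(v_{\underline s})\,ds. \tag{8}$$
Here $\underline s=s$ for a flow, and $\underline s$ is the last grid time not exceeding $s$ for (2).

In particular, $v_t$ increases with $t$ and $\|v_t-v_s\|=|t-s|$. The step starting at grid time $t$ has length $h=\gamma(1+t)/(1-\gamma)$. It multiplies the mass of an atom $x$ by $1+hR_{v_t}(x)$.

We will use the Gaussian identities
$$\int\frac{\varphi_x\varphi_{x'}}{\varphi_z}=e^{(x-z)\cdot(x'-z)},\qquad \varphi_z^{1-r}\varphi_{z'}^{r}=e^{-r(1-r)|z-z'|^2/2}\,\varphi_{(1-r)z+rz'}. \tag{9}$$

**Lemma 1.** *Fix $p_{\rm data}$, and let $p_j^0\to p^0$ in total variation. Let $v^j$ solve (8) from $p_j^0$, either as flows or with step sizes $\gamma_j\to0$. Then a subsequence converges weakly, at every time, to a flow from $p^0$.*

*Proof.* For each $L$ there is $c_L>0$ such that $q_{v^j_t}\ge q_{p_j^0}\ge c_L$ on $\{|y|\le L\}$, for all $j$ and $t$. Hence, for $L'>L$,
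$$m(v^j_t)(|x|>L')\le\int_{|y|>L}q^*+(1+t)\,c_L^{-1}e^{-(L'-L)^2/2}.$$
By (8), the measures $v^j_t$ are tight, uniformly in $j$ and in bounded $t$. They are also equicontinuous in $t$. Arzelà–Ascoli gives a subsequence converging locally uniformly in the bounded-Lipschitz metric.

If $v^j\to v\ne0$ weakly, then the posterior $\varphi_x(y)v^j(dx)/q_{v^j}(y)$ converges weakly for every $y$. By dominated convergence, $m$ is weakly continuous. We may therefore pass to the limit in (8). ∎

*Proof of Proposition 1.* Apply Lemma 1, noting that $(1-\gamma)^{-\lfloor\kappa/\gamma\rfloor}\to e^\kappa$. The integral bound follows from (3), lower semicontinuity of KL divergence, and Fatou's lemma. ∎

In both examples below, the atoms are at mutual distance at least one. Weak limits remain supported on these atoms, and weak convergence there is convergence in total variation.

### A.2 Proof of Proposition 2

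Let $v,v'\ge p^0$. Their posteriors at $y$ differ in norm by at most
$$\min\{2,\ 2q_{|v-v'|}(y)/q_{p^0}(y)\}. \tag{10}$$
Split $p_{\rm data}$ according to whether $\rho\le L$. The noisy density of the first part is at most $Lq_{p^0}$. Integrating (10) gives
$$\|m(v)-m(v')\|\le\omega(\|v-v'\|),\qquad \omega(\delta)=\inf_{L>0}\{2L\delta+2p_{\rm data}(\rho>L)\}.$$
The function $\omega$ is nondecreasing, and it is positive and continuous on $(0,\infty)$.

Let $A$ be the expectation in (6). For $\delta<1$, take $L=\theta^{-1}(\log(1/\delta))$. Markov's inequality gives
$$\omega(\delta)\le2\delta\big(\theta^{-1}(\log(1/\delta))+A\big).$$
By Tonelli's theorem,
$$\int_1^\infty\frac{du}{\theta^{-1}(u)}=\int_0^\infty\frac{(\theta(r)-1)_+}{r^2}\,dr. \tag{11}$$
So (7) implies $\int_0^1d\delta/\omega(\delta)=\infty$.

Let $v$ be a flow. Let $v'$ be another solution of (8) from $p^0$, with steps of length at most $h>0$ on the time interval considered. The function $g(t)=h+\|v_t-v'_t\|$ satisfies $g(t)\le G(t):=h+\int_0^t\omega(g(s))\,ds$. Since $G'\le\omega(G)$,
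$$\int_h^{g(t)}\frac{d\delta}{\omega(\delta)}\le t.$$
Thus $g(t)\to0$ as $h\to0$, locally uniformly in $t$. This proves convergence. It also proves uniqueness, because any $h>0$ is allowed when $v'$ is a flow.

Now suppose that both supports are compact. Jensen's inequality and (9) give
$$R_{v_t}(x)\le R_{p^0}(x)\le\iint e^{(x-z)\cdot(x'-z)}\,p^0(dz)\,p_{\rm data}(dx'),$$
which is locally bounded in $x$. By Grönwall's inequality, bounded $p^0$-null sets remain null, so all solutions stay in the support of $p^0$. For such solutions, (10) gives $\|m(v)-m(v')\|\le2\int R_{p^0}\,d|v-v'|\le C\|v-v'\|$. The preceding argument applies with $\omega(\delta)=C\delta$. ∎

### A.3 Proofs of Proposition 3 and Corollary 1

**Construction.** Let $\eta=\min\{1/200,\varepsilon/20\}$. For $n\ge0$, put $\eta_n=\eta$ if $n$ is a positive multiple of $13$, and $\eta_n=2^{-12}\eta$ otherwise. Define
$$b_n=(1-2^{-\alpha})2^{-\alpha n},\qquad t_n=2^{-n}t_0,\qquad s_n=b_nt_n/\eta_n,$$
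where $t_0$ is determined by $\sum_ns_n=1$. Since $s_0\le1$, we have $t_0\le2\eta$. For a large parameter $a$, set
$$z_n=(1.2an,0),\qquad x_n=(1.2an,a),\qquad B_n=\eta_ne^{a^2},\qquad \lambda_n=\frac{B_n}{t_n}=\frac{b_ne^{a^2}}{s_n},$$
$$p_{\rm data}=\sum_nb_n\delta_{x_n},\qquad p^0=\sum_ns_n\big[(1-e^{-B_n})\delta_{z_n}+e^{-B_n}\delta_{x_n}\big].$$
For fixed $a$ we have $\rho(x_n)=O(2^n)$, so $D_\alpha<\infty$.

Take $N=13j-1$ with $j\ge1$, and run (8) with $\gamma=0.01/\lambda_N$. These step sizes tend to zero as $j\to\infty$, and the parity of $N$ alternates.

Below, positive constants $c,C$ depend only on $\alpha$ and $\eta$. The notation $o(1)$ refers to $a\to\infty$, uniformly in $n$, $N$ and time. The choice of $\eta_n$ ensures that $\lambda_n\le\lambda_N$ for $n\le N$. Every step starting before time $2t_0$ has length $h\in[\gamma,2\gamma]$. For these steps,
$$h\lambda_n\le0.02,\qquad h\le Ce^{-a^2}t_n\qquad(n\le N). \tag{12}$$

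Call $\{z_n,x_n\}$ *site $n$*. Write $u_n$ and $w_n$ for the masses of $v_t$ at $z_n$ and $x_n$, and put $V_n=u_n+w_n$ and $R_n=R_{v_t}(x_n)$. Call $x_n$ *dormant* when $w_n<e^{-3a^2}s_n$.

**Step 1: each site receives its own data mass.** We claim that
$$\dot V_n=(1+o(1))b_n,\qquad V_n=(1+o(1))(s_n+b_nt). \tag{13}$$
Suppose that, at a grid time, every $V_n$ is within a factor of two of $s_n+b_nt$. Then $V_j/V_i\le C^{k}$ whenever $k=|i-j|\ge1$.

Let $Y=x_i+\xi$ with $\xi\sim\mathcal N(0,I)$. If $|\xi|\le ka/20$, both atoms of site $i$ are within $1.05ka$ of $Y$, and both atoms of site $j$ are at least $1.15ka$ away. The posterior mass of site $j$ is then at most $C^ke^{-0.11k^2a^2}$. The complementary event has probability $e^{-k^2a^2/800}$.

So the expected posterior mass of site $j$ is at most $e^{-ck^2a^2}$. Averaging with the weights $b_i$ gives the first formula in (13) during the next step. Induction over the grid proves the claim.

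**Step 2: growth rates.** At every grid time,
$$R_n\le(1+o(1))\lambda_n, \tag{14}$$
$$R_n\le e^{-ca^2}\lambda_n\quad\text{if }w_{n+1}\ge0.09\,b_{n+1}t_{n+1}, \tag{15}$$
$$R_n\ge0.98\lambda_n\quad\text{if }t\le2t_n\text{ and all }x_i\text{ with }|i-n|\le1\text{ are dormant}, \tag{16}$$
$$R_n\ge(1-o(1))\frac{b_n}{w_n+e^{-a^2/4}V_n}. \tag{17}$$

Write $R_n=\sum_ib_iI_i$, where $I_i=\int\varphi_{x_i}\varphi_{x_n}/q_v$. For $k=|i-n|\ge1$, use $q_v\ge(u_iu_n\varphi_{z_i}\varphi_{z_n})^{1/2}$. By (9),
$$I_i\le(u_iu_n)^{-1/2}e^{a^2-0.18k^2a^2}.$$
Since $u_i\ge(1-o(1))s_i$, these terms contribute at most $e^{-ca^2}\lambda_n$ in total. Also $I_n\le e^{a^2}/u_n$, which proves (14).

Under the hypothesis of (15), we have $w_{n+1}\ge cs_n$. Use $q_v\ge(u_n\varphi_{z_n})^{3/4}(w_{n+1}\varphi_{x_{n+1}})^{1/4}$. By (9),
$$I_n\le\frac C{s_n}\exp\Big[\Big(\tfrac3{32}\cdot2.44+0.3^2+0.75^2\Big)a^2\Big]\le\frac C{s_n}e^{0.89a^2}.$$
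This proves (15).

For (16), note that $\varphi_{x_n}^2/\varphi_{z_n}=e^{a^2}\varphi_{y_n}$, where $y_n=(1.2an,2a)$. Consider the ball $|y-y_n|\le a/20$, on which $|y-z_n|\le2.05a$. The distances from $y_n$ to $z_{n\pm k}$ and $x_{n\pm k}$ are $a\sqrt{4+1.44k^2}$ and $a\sqrt{1+1.44k^2}$. These exceed $2.3a$ for $k\ge1$ and $k\ge2$, respectively.

On the ball, each of those atoms therefore contributes at most $C^ke^{-ck^2a^2}V_n\varphi_{z_n}$ to $q_v$. Each dormant $x_i$ with $|i-n|\le1$ contributes at most $Ce^{-3a^2+2.11a^2}V_n\varphi_{z_n}$. Hence $q_v\le(1+o(1))V_n\varphi_{z_n}$ on the ball. By (13), $V_n\le(1+o(1))(1+2\eta)s_n$, and (16) follows.

Finally, on $|y-x_n|\le a/20$, all atoms other than $x_n$ together contribute at most $e^{-a^2/4}V_n\varphi_{x_n}$ to $q_v$. Restricting $I_n$ to this ball gives (17).

**Step 3: alternation.** Say that $n$ is *on* if $x_n$ is non-dormant at some grid time at most $1.1t_n$. By (14), every $x_n$ is dormant up to time $0.9t_n$.

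*(a) If $n\le N$ and $x_{n+1}$ is dormant up to time $1.1t_n$, then $n$ is on.*

Suppose not. The atom $x_{n-1}$, if present, is dormant up to time $1.8t_n$. So (16) applies at all grid times up to $1.1t_n$. By (12), each step adds at least $0.97h\lambda_n$ to $\log w_n$. The total increase is at least $0.97(1.1-o(1))B_n>B_n$, contradicting dormancy.

*(b) If $n\le N$ is on, then $\dot w_n\ge(1-o(1))b_n$ after time $1.2t_n$.*

Put $\delta=e^{-a^2/8}$. While $w_n\le\delta V_n$ and $t\le2t_n$, (17) gives $R_n\ge c/(\delta t_n)$. By (12), each such step adds at least $ch/(\delta t_n)$ to $\log w_n$. So $w_n\ge\delta V_n$ at a grid time within $Ca^2\delta t_n=o(t_n)$ of the end of dormancy. Whenever this inequality holds, (17) gives $\dot w_n\ge(1-o(1))b_n$ during the next step. By (13), the inequality then persists.

*(c) If $n+1\le N$ is on, then $x_n$ is dormant up to time $0.2e^{ca^2}t_n$.*

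By (b), the hypothesis of (15) holds after time $1.3t_{n+1}=0.65t_n$. Together, (12), (14) and (15) give
$$\log\frac{w_n(t)}{w_n(0)}\le B_n\big(0.7+e^{-ca^2}t/t_n\big).$$
On the stated interval this is at most $0.9B_n<B_n-3a^2$.

*(d) The atom $x_{N+1}$ is dormant up to time $1.1t_N$.*

Here $\lambda_{N+1}=2^{13}\lambda_N$ and $B_{N+1}=2^{12}B_N$. At most $110B_N+1$ steps start by time $1.1t_N$. By (14), each adds at most $\log(1+0.021\cdot2^{13})<6$ to $\log w_{N+1}$. The total is less than $B_{N+1}/2$.

Statements (d) and (a) show that $N$ is on. For large $a$, the interval in (c) extends past $2.2t_n=1.1t_{n-1}$. Alternating (c) and (a), we find that $N,N-2,\dots$ are on, while the conclusion of (c) holds for $N-1,N-3,\dots$.

**Step 4: separation.** Choose $n_1$ with $\sum_{n>n_1}b_n\le\varepsilon/8$. Take $a$ so large that $0.2e^{ca^2}t_{n_1}\ge e^{\mathcal K}$, and let
$$E=\{x_n:n\text{ even}\}\cup\{z_n:n\text{ odd}\}.$$
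Let $N>n_1$ be even and $t\le e^{\mathcal K}-1$. For even $n\le n_1$, (b) shows that $x_n$ has gained mass at least $(1-o(1))b_n(t-2.4\eta)$. For odd $n\le n_1$, (c) and (13) show that $z_n$ has gained at least $(1-o(1))b_nt-e^{-3a^2}s_n$. Thus, for large $a$,
$$(v_t-p^0)(E)\ge t-\tfrac\varepsilon2(1+t).$$
For odd $N>n_1$, the same bound holds for the complement of $E$. The total gain is $t$, so in that case $(v_t-p^0)(E)\le\frac\varepsilon2(1+t)$.

Fix such an $a$, and apply Lemma 1 along even $N$ and along odd $N$. After division by $1+t=e^\kappa$, the two limits differ on $E$ by at least $1-e^{-\kappa}-\varepsilon$. ∎

*Proof of Corollary 1.* Apply Proposition 3 with $\varepsilon/3$ and $\mathcal K=\kappa$. Choose $\gamma,\gamma'<\bar\gamma$ whose iterates at time $\kappa$ are at distance at least $1-e^{-\kappa}-\varepsilon/2$. Condition both distributions on the first $n$ sites.

As $n\to\infty$, the conditioned distributions converge in total variation, and their Rényi divergences stay below a constant independent of $\bar\gamma$. The map $m$ is weakly continuous in the model and 1-Lipschitz in $p_{\rm data}$ for total variation. Only finitely many steps are involved, so a sufficiently large $n$ works. ∎

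### A.4 Proof of Proposition 4

The notation in this subsection is independent of A.3. We write $\Phi$ for the standard normal distribution function.

**Likelihood Ratios.** Let $\bar\rho_n=\theta^{-1}(n^{3/2})$. By (11) and integral comparison, $\sum_n\sqrt n/\bar\rho_n<\infty$. Regularize this sequence by setting
$$\frac1{\rho_n}=\frac{\sum_{j\le n}j^2/\bar\rho_j}{\sum_{j\le n}j^2}.$$
Then
$$\theta(\rho_n)\le n^{3/2},\qquad 1\le\frac{\rho_j}{\rho_n}\le\Big(\frac jn\Big)^3\ \ (j\ge n),\qquad\sum_n\frac{\sqrt n}{\rho_n}<\infty. \tag{18}$$
The first two properties hold because we average a decreasing sequence and the numerator increases with $n$. The third follows by exchanging the order of summation.

**Construction.** We fix a large absolute constant $D$, and then a large $n_0$ depending on $D$ and $\theta$. Put
$$H_n=\sqrt n,\qquad T=e^{8D^2},\qquad\lambda_n=\rho_n/H_n,\qquad d_n=T/\lambda_n,\qquad\kappa_n=\sum_{j\ge n}d_j.$$
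By (18), $\lambda_n\to\infty$, and we may assume that $\kappa_n+3d_n\le1$ for $n\ge n_0$.

For $n\ge n_0$, choose positions $X_n$ and weights $\pi_n$ summing to one, with
$$X_{n+1}-X_n=2\sqrt{DH_n},\qquad\pi_{n+1}=\pi_ne^{-DH_n}.$$
Site $n$ consists of three atoms,
$$a_n=(X_n,-1),\qquad z_n=(X_n,0),\qquad x_n=(X_n,H_n).$$
Let $\zeta_n=\pi_ne^{-H_n/2}/\rho_n$. Both distributions give site $n$ total mass $\pi_n$, divided as follows.

| | $z_n$ | $x_n$ | $a_n$ |
|---|---|---|---|
| $p_{\rm data}$ | $\rho_n\zeta_n$ | $0$ | the remainder |
| $p^0$ | $\zeta_n$ | $\zeta_ne^{-H_n^2/2-\rho_n\kappa_n}$ | the remainder |

The likelihood ratio is $\rho_n$ at $z_n$ and at most $2$ at $a_n$. For $D\ge3$ we have $\sum_n\pi_ne^{n^{3/2}}<\infty$, so (6) holds.

For $N\ge n_0$, obtain $p_N^0$ from $p^0$ by moving the mass of $x_n$ to $a_n$ for every $n>N$. Let $p^\kappa$ be a flow from $p_N^0$ supplied by Proposition 1. It is supported on the atoms of $p_N^0$, whose masses are positive $C^1$ functions of $\kappa$. For $n_0\le n\le N$, define the *level* $\ell_n$ by
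$$p^\kappa(\{x_n\})=\zeta_ne^{-H_n^2/2+H_n\ell_n(\kappa)}.$$
Then $\ell_n(0)=-\lambda_n\kappa_n$ and $H_n\dot\ell_n=R_{p^\kappa}(x_n)-1$.

Throughout, $\kappa\le1$. A quantity is *negligible*, written $\nu_n$, if it is $O(n^{-r})$ for every $r$. The notation $o(1)$ refers to $n\to\infty$. All estimates are uniform in $N$, $n_0$ and $\kappa$, while constants may depend on $D$ and $\theta$ unless called absolute.

**Step 1: localization.** Fix $y$, and let $j$ be the first site with $X_j\ge y_1$. From $j$ onward, each term $\rho_i\zeta_i\varphi_{z_i}(y)$ is at least twice the next. Before $j$, we have $\rho_i\le\rho_j$. Hence $q^*(y)/q_{p_N^0}(y)\le2+2\rho_j$. Using (18) and $p^\kappa\ge e^{-1}p_N^0$, we obtain, for every site $n$,
$$q^*(y)/q_{p^\kappa}(y)\le C(n+|y_1-X_n|)^3.$$
Consequently, if $x$ is an atom of site $n$, the region $|y-x|>\log n$ contributes negligibly to $R_{p^\kappa}(x)$. Call its complement the *ball of $x$*.

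For $j\ne n$, write $L=|X_j-X_n|$. We have
$$L\ge\max\{cn^{1/4},|j-n|\},\qquad L^2\ge c(j-n)^2H_j.$$
Moreover, $|\log(\pi_j/\pi_n)|$ is a quarter of the sum of the squared intervening gaps. With (18), this gives
$$|\log(\pi_j/\pi_n)|\le L^2/4,\qquad|\log(\zeta_j/\zeta_n)|\le L^2/4+4L. \tag{19}$$
The second bound also holds for the masses $\rho_j\zeta_j$. If $|y_1-X_n|\le\log n$, then
$$\varphi_{a_j}(y)/\varphi_{a_n}(y)=\varphi_{z_j}(y)/\varphi_{z_n}(y)\le e^{-L^2/2+L\log n}.$$
So, on the balls of site $n$, the contribution of $a_j$ to $q^*$ is at most $e^{-L^2/8}$ times that of $a_n$, and likewise for $z_j$ and $z_n$. The sum of these factors over $j\ne n$ is negligible. The same comparison holds for any measure whose masses at all the $a_j$ and $z_j$ are within a fixed factor of those of $p_N^0$.

**Step 2: the background is nearly stationary.** On the ball of $x_n$ we have $\varphi_{a_n}/\varphi_{z_n}\le ne^{-H_n}$. Therefore
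$$q^*=(1+\nu_n)\rho_n\zeta_n\varphi_{z_n}\quad\text{on the ball of }x_n. \tag{20}$$
For all $y$, direct calculation gives
$$\frac{p^\kappa(\{x_n\})\varphi_{x_n}(y)}{\zeta_n\varphi_{z_n}(y)}=e^{H_n(\ell_n+y_2-H_n)}. \tag{21}$$
If $\ell_n\ge1+\log n$, these formulas make $R_{p^\kappa}(x_n)$ negligible, so $\dot\ell_n<0$. It follows that
$$\ell_n\le1+\log n\le H_n/2. \tag{22}$$
In particular, the ratio (21) is always at most $e^{y_2^2/2}$.

On the balls of $a_n$ and $z_n$, we have $q^*=(1+\nu_n)\pi_n\varphi_{a_n}$ and $q_{p^\kappa}\ge c\pi_n\varphi_{a_n}$. Hence $R_{p^\kappa}$ is uniformly bounded at these atoms. Their masses stay within a fixed factor of their initial values, so Step 1 applies to $p^\kappa$.

On the same balls, $e^{-H_n/2+y_2^2/2+|y_2|}$ is negligible. By Step 1 and the bound on (21), $q_{p^\kappa}=(1+\nu_n)p^\kappa(\{a_n\})\varphi_{a_n}$ there. Thus $R_{p^\kappa}$ equals $\pi_n/p^\kappa(\{a_n\})+\nu_n$ at both $a_n$ and $z_n$. Solving (4) first at $a_n$ and then at $z_n$ yields
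$$p^\kappa(\{a_n\})=(1+\nu_n)\pi_n,\qquad p^\kappa(\{z_n\})=(1+\nu_n)\zeta_n. \tag{23}$$

**Step 3: inequalities for the levels.** Let $y=x_n+\xi$ with $|\xi|\le\log n$. By (20), (23) and Step 1,
$$\frac{q^*(y)}{q_{p^\kappa}(y)}=\frac{(1+\nu_n)\rho_n}{1+\sum_j\sigma_j},\qquad\sigma_j=\frac{p^\kappa(\{x_j\})\varphi_{x_j}(y)}{\zeta_n\varphi_{z_n}(y)}.$$
Expanding the squares gives
$$\log\sigma_j=H_j(\ell_j+\xi_2)+\log\frac{\zeta_j}{\zeta_n}-\frac{L^2}2-H_j(H_j-H_n)+(X_j-X_n)\xi_1.$$
Put $k=j-n$. If $|k|>\log n$, then (22) bounds the first term above by $C|k|H_j=o(L^2)$. The last two terms are also $o(L^2)$. By (19), $\sigma_j\le e^{-L^2/8}$, so these indices contribute negligibly.

If $|k|\le\log n$, the formula becomes
$$\log\sigma_j=H_j\big[\ell_j-D(2k^2+k)+\xi_2+o(1)\big].$$
Define
$$U_n=\max\{\ell_{n+k}-D(2k^2+k):\ |k|\le\log n,\ n_0\le n+k\le N\}.$$
Then $\sum_j\sigma_j$ is negligible when $\xi_2\le-U_n-1$, and its reciprocal is negligible when $\xi_2\ge-U_n+1$. Integrating over $\xi$ and using $H_n\dot\ell_n=R_{p^\kappa}(x_n)-1$, we get
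$$\lambda_n\Phi(-U_n-1)-1\le\dot\ell_n\le\lambda_n\Phi(-U_n+1). \tag{24}$$

Let $f_n(\kappa)=\lambda_n(\kappa-\kappa_n)$. Two consequences of (24) are
$$\ell_n\le f_n,\qquad\ell_n\le1+\sqrt{2\log(1+f_n)}\quad\text{when }f_n\ge0. \tag{25}$$
For the second, use $U_n\ge\ell_n$ and $r\Phi(-r)\le e^{-r^2/2}$ for $r>0$. These show that $\exp((\ell_n-1)_+^2/2)$ has derivative at most $\lambda_n$. It equals one at $\kappa_n$.

**Step 4: alternation.** Call $n$ *on* if $\ell_n\ge3.5D-1$ throughout $[\kappa_n+d_n/10,1]$. Call it *off* if $\ell_n\le-T/2$ throughout $[0,\kappa_n+3d_n]$. By (18), $\lambda_{n+k}/\lambda_n=1+o(1)$ uniformly for $|k|\le\log n$, and likewise for $d_{n+k}/d_n$.

*(a) If $n+1$ is on, then $n$ is off.*

Up to time $\kappa_{n+1}+d_{n+1}/10$, (25) gives $\ell_n\le-0.8T$. After that time, $U_n\ge\ell_{n+1}-3D\ge D/2-1$. For large $D$, (24) then gives $\dot\ell_n\le\lambda_n/100$. The further increase up to time $\kappa_n+3d_n$ is at most $0.04T$.

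*(b) If $n=N$, or if $n+1$ is off, then $n$ is on.*

Consider times up to $\kappa_n+d_n/10$, and the indices $k$ occurring in $U_n$. For $k<0$, (25) gives $\ell_{n+k}<0$. For $k=1$, the hypothesis gives $\ell_{n+1}\le-T/2$. For $k\ge2$ we have $f_{n+k}\le2kT$, so for large $D$,
$$\ell_{n+k}-D(2k^2+k)+1\le2+\sqrt{2\log(3k)}+4D-D(2k^2+k)\le-2.5kD. \tag{26}$$
In particular, $U_n\le\max\{\ell_n,0\}$ at these times.

Integrating the lower bound in (24) gives
$$\ell_n(\kappa_n)\ge-1-\sum_k\int_0^{\kappa_n}\lambda_n\Phi\big(\ell_{n+k}-D(2k^2+k)+1\big)\,d\kappa.$$
By (25), the times at which $f_{n+k}\le0$ contribute at most
$$2\sum_{k\in\mathbb Z}\int_{-\infty}^0\Phi(f-k^2+1)\,df,$$
which is a finite absolute constant. Times with $f_{n+k}>0$ occur only for $k\ge1$. By the hypothesis and (26), they contribute at most
$$T\,\Phi(1-T/2)+\sum_{k\ge2}2kTe^{-3k^2D^2}\le1$$
for large $D$. Hence $\ell_n(\kappa_n)\ge-C_0$ for an absolute constant $C_0$.

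On $[\kappa_n,\kappa_n+d_n/10]$, as long as $\ell_n\le3.5D$, (24) gives
$$\dot\ell_n\ge\lambda_n\Phi(-3.5D-1)-1\ge\lambda_ne^{-7D^2}.$$
Over the whole interval, this rate would raise $\ell_n$ by $e^{D^2}/10$, which exceeds $C_0+3.5D$ for large $D$. So $\ell_n$ reaches $3.5D$ within the interval. Since $\dot\ell_n\ge-1$, it stays at least $3.5D-1$ until time one. This proves (b).

By downward induction, $n$ is on when $N-n$ is even and off when $N-n$ is odd. At time $\kappa_{n_0}+d_{n_0}$, the level $\ell_{n_0}$ is therefore positive for one parity of $N$ and at most $-T/2$ for the other.

Finally, $p_N^0\to p^0$ in total variation. Applying Lemma 1 along each parity gives two SFBD flows from $p^0$ that assign different masses to $x_{n_0}$. ∎
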